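\documentclass[11pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\begin{frontmatter}

\title{A necessary and sufficient condition for uniform exponential synchronization in strongly coupled dissipative memristive neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider 5D Hindmarsh--Rose neurons with electromagnetic induction and a switchable memristive autapse, coupled through the membrane potential only. Babaeian and Yamakou analyzed the linearized error system of two such neurons, assuming bounded trajectories and, for asymptotic stability, memristive switching that is dissipative at all times. We treat the full nonlinear system on any rooted directed graph. If the cubic damping exceeds the autaptic gain ($kf<a$), all solutions enter a box that does not depend on the network. Under this condition, we prove that strong coupling synchronizes all networks of identical neurons exponentially, with uniform constants on this box, if and only if $2m\theta<1$. Here $m$ is the memristive strength, and $\theta$ is the largest long-time fraction of time during which the range of the memristor states meets the window $[-1,1]$ in the infinite-coupling limit. The supremum of the uniform rates is $\min\{r,q,1-2m\theta\}$, where $r$ and $q$ are the adaptation and flux relaxation rates. An analogous criterion holds for each fixed graph, apart from at most two values of the input current. The criterion is always met for $m<1/2$, with an explicit coupling threshold. For each $m\ge1/2$ it is met for some currents and fails for others. At $m=1/2$ it reduces to the absence of a confined orbit in a 4D system. We do not decide this last condition for the standard parameter set. There we prove that strong coupling synchronizes every solution in which one memristor regularly leaves the window by a fixed margin.
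\end{abstract}

\begin{keyword}
memristive neurons \sep global synchronization \sep Lyapunov function \sep blended dynamics \sep occupation time
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Neurons joined by gap junctions exchange a current proportional to the difference of their membrane potentials. This current tends to synchronize them, an effect that matters in normal brain activity and in epilepsy~\cite{lehnertz}. The coupling acts on one variable only, however. Complete synchronization also requires the uncoupled internal variables to forget their initial states, as in the drive--response setting of Pecora and Carroll~\cite{pecora}. For a memristive neuron this is a real obstacle, because the memristor may be able to store its state indefinitely.

When the internal dynamics are contracting, synchronization under strong coupling is well understood; see Hale~\cite{hale} and Pogromsky and Nijmeijer~\cite{pogromsky}. Steur, Tyukin and Nijmeijer~\cite{steur} verified semi-passivity and internal contraction for several neuron models, including the classical Hindmarsh--Rose (HR) model~\cite{hr}. You~\cite{you} proved exponential synchronization for fully connected diffusive memristive HR networks. In that model the memristor equation is linear and damped, and the memristor states are themselves coupled.

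The 5D HR model with a switchable memristive autapse~\cite{zhang,by} loses internal contraction once the memristive strength $m$ reaches $1/2$, and its unforced memristor is bistable for $m>1/2$. Babaeian and Yamakou~\cite{by} studied a pair of these neurons. Their main result~\cite[Theorem~3.3]{by} concerns asymptotic stability of the linearized error system under three hypotheses: the reference trajectory is bounded, a diagonal matrix $\mathbf M$ is positive definite, and the switching is dissipative at every instant. For the other switching regimes they give a practical stability bound. They leave open the global nonlinear problem, larger networks, and nonidentical neurons. Mustafi\'c and Yamakou~\cite{my} subsequently treated a related drive--response pair under adaptive control. Their convergence theorem also assumes a bounded drive trajectory and strict dissipativity at every instant.

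In this work we determine how much dissipative switching is needed. We assume that the cubic damping $a$ exceeds the autaptic gain $kf$, and we show that this makes all solutions bounded. Our main result, Theorem~\ref{thm:main}, states that strong coupling gives uniform exponential synchronization of all rooted networks of identical neurons exactly when
\[
2m\theta<1 .
\]
The number $\theta\in[0,1]$ is the largest fraction of time that the infinitely coupled system can spend without all its memristors being saturated on the same side. The theorem also identifies the best uniform rate, and it has a version for each fixed graph, including the pair. For $m<1/2$, convergence follows the pattern of~\cite{pogromsky,steur} once boundedness is known. The main new points are the range $m\ge1/2$, the necessity of the condition, and the exact rate.

The proofs use several established ideas. Boundedness rests on contracting rectangles, as in Rauch and Smoller~\cite{rauch}. The infinite-coupling limit is the blended, or emergent, dynamics of Lee and Shim~\cite{lee} and Panteley and Lor\'ia~\cite{panteley}. We use a measure-valued form of it to obtain constants independent of the network size. Passing from long-time averages to uniform estimates by subadditivity and compactness is familiar from the theory of forced systems~\cite{sturman}. The statements of these kinds that we need are proved below.

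Section~\ref{sec:model} presents the model and proves boundedness. Section~\ref{sec:sync} derives explicit estimates for the nonlinear error system. Section~\ref{sec:sharp} proves the necessary and sufficient condition, and Section~\ref{sec:discussion} examines it for $m\ge1/2$. Section~\ref{sec:summary} collects the conclusions and the remaining questions.

\section{Mathematical model and global boundedness}
\label{sec:model}

We consider $N\ge2$ neurons with states $\mathbf X_i=(x_i,y_i,z_i,u_i,\phi_i)$, governed by
\begin{equation}\label{eq:net}
\left\{
\begin{aligned}
\dot x_i&=F(\mathbf X_i)+I_i+g_e\sum_{j=1}^N\xi_{ij}(x_j-x_i),\\
\dot y_i&=c-dx_i^2-y_i,\\
\dot z_i&=r\,[s(x_i+x_r)-z_i],\\
\dot u_i&=-u_i+2mS(u_i)+x_i,\\
\dot\phi_i&=x_i-q\phi_i,
\end{aligned}
\right.
\end{equation}
where
\[
F(\mathbf X)=y-ax^3+bx^2+k(h+fu^2)x+\rho\phi x,\qquad S(u)=\tfrac12\big(|u+1|-|u-1|\big).
\]
The variables are the membrane potential, the recovery variable, the adaptation current, the memristor state, and the magnetic flux. The function $S$ is the identity on the \emph{window} $[-1,1]$ and equals $\pm1$ outside it.

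Throughout, $a,r,q,g_e>0$, $m\ge0$, $\xi_{ij}\ge0$, and the remaining parameters are real. The system of~\cite{by} is the \emph{pair} $N=2$, $\xi_{12}=\xi_{21}=1$. Its standard parameter values are
\begin{equation}\label{eq:standard}
\begin{gathered}
a=1,\quad b=3,\quad c=1,\quad d=5,\quad f=0.2,\quad h=0.3,\quad k=0.87,\quad m=0.5,\\
q=0.005,\quad r=0.006,\quad s=5.2,\quad x_r=-1.56,\quad \rho=0.7,\quad I=0.8,
\end{gathered}
\end{equation}
and the values $m=0.25$ and $m=1$ are also studied there.

For $\zeta\in\R^N$, we measure the deviation from the first neuron by the seminorm
\[
\|\zeta\|=\max_j|\zeta_j-\zeta_1|.
\]
Let $(L\zeta)_i=\sum_j\xi_{ij}(\zeta_i-\zeta_j)$. All graphs are assumed to be \emph{rooted}, that is, some neuron influences every other one along a directed path. Then $-L$ generates a finite Markov chain with one closed class. Hence the matrices $e^{-tL}$ are stochastic and converge to $\mathbf 1\pi^{\mathsf T}$, where $\pi$ is a probability vector with $\pi^{\mathsf T}L=0$.

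\begin{definition}[Mixing rate]
A network has \emph{mixing rate} $\gamma>0$ if, for some $p\in[1,4]$,
\begin{equation}\label{eq:mix}
\|e^{-g_etL}\zeta\|\le p\,e^{-\gamma t}\|\zeta\|\qquad(t\ge0,\ \zeta\in\R^N).
\end{equation}
\end{definition}

The complete graph with unit weights has $\gamma=Ng_e$ and $p=1$. Every rooted graph has a mixing rate proportional to $g_e$. To see this, note that the oscillation $\max_i\zeta_i-\min_i\zeta_i$ lies between $\|\zeta\|$ and $2\|\zeta\|$. It is not increased by $e^{-tL}$, and it is at least halved by some $e^{-t_0L}$. Thus Eq.~\eqref{eq:mix} holds with $p=4$ and $\gamma=g_e\ln2/t_0$.

Suppose now that $kf<a$. Put $\kappa=\max\{kf,0\}$ and fix $\nu>1$ with $\kappa\nu^2<a$. Let $R_0\ge1$ be the least number such that, for all $R\ge R_0$,
\begin{equation}\label{eq:R0}
aR^3\ge\kappa(\nu R+2m)^2R+\Big(|b|+|d|+1+\frac{2|\rho|}{q}\Big)R^2+(|kh|+1)R+|c|+\max_i|I_i| .
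\end{equation}
Let $B_R\subset\R^5$ be the box
\[
|x|\le R,\quad |y-c|\le(|d|+1)R^2,\quad |z-sx_r|\le(|s|+1)R,\quad |u|\le\nu R+2m,\quad |\phi|\le 2R/q .
\]

\begin{theorem}[A network-independent absorbing box]\label{thm:box}
Assume $kf<a$. Every solution of Eq.~\eqref{eq:net} exists for all $t\ge0$. If $W(t)$ is the least $R$ such that all $\mathbf X_i(t)$ lie in $B_R$, then
\[
W(t)\le\max\{R_0,\,e^{-\omega t}W(0)\},\qquad
\omega=\min\Big\{1-\frac1\nu,\ \frac q2,\ \frac1{2|d|+2},\ \frac r{|s|+1}\Big\}.
\]
\end{theorem}

\begin{proof}
The Lyapunov function $W$ is the maximum over $i$ of the five quantities
\[
|x_i|,\qquad\Big(\frac{|y_i-c|}{|d|+1}\Big)^{1/2},\qquad\frac{|z_i-sx_r|}{|s|+1},\qquad\frac{|u_i|-2m}{\nu},\qquad\frac{q|\phi_i|}2 .
\]
Suppose that $W=R\ge R_0$ at some time, and consider a quantity that attains the maximum. If it is $|x_i|$, the coupling term does not increase it, because $|x_j|\le R$ for all $j$. Equation~\eqref{eq:R0} then gives $\frac{d}{dt}|x_i|\le-R$. In the other four cases we have, respectively,
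\[
\tfrac{d}{dt}|y_i-c|\le-R^2,\qquad \tfrac{d}{dt}|z_i-sx_r|\le-rR,\qquad \tfrac{d}{dt}|u_i|\le-(\nu-1)R,\qquad \tfrac{d}{dt}|\phi_i|\le-R .
\]
Hence the upper right derivative of $W$ is at most $-\omega W$ whenever $W\ge R_0$. This proves the bound. Since the vector field is locally Lipschitz, global existence follows.
\end{proof}

When $kf<a$, we write
\begin{equation}\label{eq:J}
B=B_{2R_0},\qquad J=\max\{2\nu R_0+2m,\ 4R_0/q\}.
\end{equation}
The set $B^N$ is forward invariant, every solution enters it, and $|x_i|,|u_i|,|\phi_i|\le J$ on it. The standard values satisfy $kf=0.174<a$.

\begin{remark}
If $kf>a$, even an isolated neuron has unbounded solutions. Choose $1<\nu_1<\sqrt{kf/a}<\nu_2$ and consider the set
\[
u\ge R,\qquad \nu_1u\le x\le\nu_2u,\qquad |y-c|\le(|d|\nu_2^2+1)u^2,\qquad|\phi|\le\nu_2u/q .
\]
For $R\ge1$ we have $(\nu_1-1)u\le\dot u=O(u)$ on this set, so the vector field points inward on the $u$-, $y$- and $\phi$-faces. On the face $x=\nu_ju$ we have $\dot x=\nu_j(kf-a\nu_j^2)u^3+O(u^2)$. The set is therefore forward invariant for large $R$, and $u$ is unbounded along every solution in it.
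\end{remark}

\section{Synchronization in the nonlinear error system: explicit estimates}
\label{sec:sync}

We write $x=(x_1,\dots,x_N)$, and likewise for the other variables, and we put $\mathbf I=(I_1,\dots,I_N)$. The synchronization error is
\[
E(t)=\max\{\|x(t)\|,\|y(t)\|,\|z(t)\|,\|u(t)\|,\|\phi(t)\|\}.
\]
The switching cases of~\cite{by} can all be described by the secant slopes
\[
\sigma_j(t)=\frac{S(u_j)-S(u_1)}{u_j-u_1}\in[0,1],
\]
with $\sigma_j=0$ when $u_j=u_1$. The errors $e_u=u_j-u_1$ and $e_x=x_j-x_1$ then satisfy the exact equation
\begin{equation}\label{eq:eu}
\dot e_u=(2m\sigma_j-1)e_u+e_x .
\end{equation}
The factor $2m\sigma_j-1$ is the normalized memristive coefficient of~\cite{my}, where it is required to stay below a negative constant. We require this only on average.

\subsection{Exponential synchronization under dissipativity on average}

\begin{theorem}[Explicit coupling threshold]\label{thm:explicit}
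Consider a solution of Eq.~\eqref{eq:net} and any $J>0$ such that $|x_i|,|u_i|,|\phi_i|\le J$ for all $i$ and $t\ge0$. Assume that, for some $K\ge1$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:avg}
\exp\int_\tau^t\big(2m\sigma_j(t')-1\big)\,dt'\le Ke^{-\alpha(t-\tau)}\qquad(0\le\tau\le t,\ 2\le j\le N).
\end{equation}
For $0\le\lambda<\min\{\alpha,r,q\}$, define
\[
\Gamma(\lambda)=(3a+|kf|)J^2+(2|b|+|\rho|)J+|kh|+\frac{2|d|J}{1-\lambda}+\frac{2|kf|J^2K}{\alpha-\lambda}+\frac{|\rho|J}{q-\lambda}.
\]
If Eq.~\eqref{eq:mix} holds with $\gamma>\lambda+p\,\Gamma(\lambda)$, then
\begin{equation}\label{eq:decay}
E(t)\le C\Big(e^{-\lambda t}E(0)+\frac{\|\mathbf I\|}{\gamma}\Big),\qquad t\ge0,
\end{equation}
for a constant $C$. When $\gamma\ge\lambda+8\Gamma(\lambda)$, this constant depends only on $J,K,\alpha,\lambda$ and the neuron parameters.
\end{theorem}

\begin{proof}
Let $w(t)=e^{-\lambda t}E(0)+\|\mathbf I\|/\gamma$. If $w\equiv0$, then $E\equiv0$ by uniqueness. Otherwise fix $T>0$ and put $Z=\max_{[0,T]}\|x\|/w$. Since $w(\tau)\le e^{\lambda(t-\tau)}w(t)$ for $\tau\le t$, we have
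\[
\int_0^te^{-\beta(t-\tau)}w(\tau)\,d\tau\le\frac{w(t)}{\beta-\lambda}\qquad(\beta>\lambda).
\]
We apply variation of constants to the four internal errors, using Eqs.~\eqref{eq:eu} and~\eqref{eq:avg} for $u$. On $[0,T]$ this gives
\begin{equation}\label{eq:internal}
\begin{aligned}
\|y\|&\le\Big(1+\frac{2|d|JZ}{1-\lambda}\Big)w,&\qquad
\|z\|&\le\Big(1+\frac{r|s|Z}{r-\lambda}\Big)w,\\
\|u\|&\le K\Big(1+\frac{Z}{\alpha-\lambda}\Big)w,&
\|\phi\|&\le\Big(1+\frac{Z}{q-\lambda}\Big)w .
\end{aligned}
\end{equation}
Let $\mathbf F=(F(\mathbf X_i))_{i\le N}$. The mean value theorem yields
\[
\|\mathbf F\|\le\big[(3a+|kf|)J^2+(2|b|+|\rho|)J+|kh|\big]\|x\|+\|y\|+2|kf|J^2\|u\|+|\rho|J\|\phi\| .
\]
Hence $\|\mathbf F\|\le(C_0+\Gamma Z)w$, where $C_0=1+2|kf|J^2K+|\rho|J$ and $\Gamma=\Gamma(\lambda)$.

The potentials satisfy $\dot x=-g_eLx+\mathbf F+\mathbf I$, so Eq.~\eqref{eq:mix} gives
\begin{equation}\label{eq:duhamel}
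\|x(t)\|\le pe^{-\gamma t}\|x(0)\|+p\int_0^te^{-\gamma(t-\tau)}\big(\|\mathbf F(\tau)\|+\|\mathbf I\|\big)\,d\tau .
\end{equation}
Therefore $Z\le p+\vartheta\,(C_0/\Gamma+Z)$ with $\vartheta=p\Gamma/(\gamma-\lambda)<1$, and so
\[
Z\le\frac{4+C_0/\Gamma}{1-\vartheta}.
\]
This bound does not depend on $T$, and Eq.~\eqref{eq:decay} follows from Eq.~\eqref{eq:internal}. Finally, $\vartheta\le1/2$ when $\gamma\ge\lambda+8\Gamma$.
\end{proof}

\begin{corollary}[The range $m\le1/2$]\label{cor:half}
Assume $kf<a$ and $I_i=I$ for all $i$.
\begin{enumerate}
\item[(a)] Let $m<1/2$ and $0<\lambda<\min\{r,q,1-2m\}$. Define $\Gamma$ with $K=1$, $\alpha=1-2m$ and $J$ from Eq.~\eqref{eq:J}. If $\gamma>\lambda+p\,\Gamma(\lambda)$, then every solution satisfies $E(t)=O(e^{-\lambda t})$.
\item[(b)] Let $m=1/2$ and $\delta,T>0$. There are $\gamma_0,\lambda>0$ with the following property. In any network with mixing rate $\gamma_0$, if $|u_1|\ge1+\delta$ at some instant of every sufficiently late time interval of length $T$, then $E(t)=O(e^{-\lambda t})$.
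\end{enumerate}
\end{corollary}

\begin{proof}
Shift time so that the solution lies in $B^N$ and, in (b), so that the hypothesis holds from $t=0$. Part (a) follows from $\sigma_j\le1$.

For (b), note that $\sigma_j\le2/(1+|u_1|)$ when $|u_1|\ge1$. Indeed, a secant of $S$ from $u_1$ is steepest when it ends at the farther endpoint of the window. Moreover $|\dot u_1|\le2J$. Thus every interval of length $2T$ contains a subinterval of length $\ell=\min\{T,\delta/(4J)\}$ on which $|u_1|\ge1+\delta/2$, and there $1-\sigma_j\ge\delta/(4+\delta)$. With $\eta=\ell\delta/(4+\delta)$, Eq.~\eqref{eq:avg} holds for $K=e^{\eta}$ and $\alpha=\eta/(2T)$. Theorem~\ref{thm:explicit} now applies.
\end{proof}

Part (b) constrains only one memristor, and it allows any number of passages through the non-dissipative window.

\subsection{Practical synchronization for every memristive strength}

\begin{theorem}[Ultimate bounds without a switching hypothesis]\label{thm:practical}
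Assume $kf<a$, and let $D=8\max_B|F|+4\|\mathbf I\|$. In a network with mixing rate $\gamma$, the upper limits of $\|x\|$, $\|y\|$, $\|z\|$, $\|\phi\|$ and $\|u\|$ along any solution are at most
\[
\frac D\gamma,\qquad\frac{2|d|JD}\gamma,\qquad\frac{|s|D}\gamma,\qquad\frac{D}{q\gamma},\qquad 4m+\frac D\gamma,
\]
respectively. If $m\ge1/2$ and $I_i=-c$ for all $i$, the term $4m$ cannot be reduced, for any graph and any $g_e$.
\end{theorem}

\begin{proof}
For a solution starting in $B^N$, Eq.~\eqref{eq:duhamel} gives
\begin{equation}\label{eq:xsmall}
\|x(t)\|\le4e^{-\gamma t}\|x(0)\|+D/\gamma .
\end{equation}
The other bounds follow by variation of constants, using $|S(u_j)-S(u_1)|\le2$ for the last one. If $m\ge1/2$ and $I_i=-c$, every state
\begin{equation}\label{eq:async}
x_i=\phi_i=0,\qquad y_i=c,\qquad z_i=sx_r,\qquad u_i\in\{-2m,2m\}
\end{equation}
is an equilibrium. Choosing both signs gives $\|u\|=4m$.
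\end{proof}

\begin{remark}[Comparison with the linearized result]
The condition $\mathbf M\succ0$ of~\cite{by} requires $|s|<2$ and $q>1/2$. It therefore fails at the values in Eq.~\eqref{eq:standard} for every $m$ and $g_e$. Where it does hold, it implies our coupling condition. To check this, take the pair with both memristors saturated on the same side (Case~8 in~\cite{by}), so that $K=\alpha=p=1$. In terms of the diagonal entries of $\mathbf M$,
\[
2g_e-\Gamma(0)=A_{xx}+A_{yy}+A_{uu}+\frac{|rs|}2+\Big[\frac{1+|\rho|J}2-\frac{|\rho|J}q\Big].
\]
The bracket is nonnegative, because $A_{\phi\phi}>0$ means $q>(1+|\rho|J)/2$. Hence Theorem~\ref{thm:explicit} gives exponential decay of the nonlinear error whenever $J$ bounds both neurons.

The statement of~\cite[Theorem~3.3]{by} also counts the regime $u_1\ge1$, $u_2\le-1$ as dissipative, and this case has to be removed. Take $a=m=r=q=1$, $g_e=7$, $J=2$, and all other neuron parameters zero. Then $\mathbf M\succ0$, and Eq.~\eqref{eq:async} with $u_1=2$, $u_2=-2$ gives the constant error $e_u=-4$ in both the nonlinear and the linearized system.
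\end{remark}

\section{The exact synchronization criterion: a blended dynamics approach}
\label{sec:sharp}

From now on, $kf<a$ and $I_i=I$ for all $i$.

\begin{definition}[Uniform synchronization under strong coupling]\label{def:uniform}
A class of graphs \emph{synchronizes uniformly at rate} $\lambda>0$ if there are constants $\gamma_0$ and $C$ such that
\[
E(t)\le Ce^{-\lambda t}E(0),\qquad t\ge0,
\]
for every graph in the class, every $g_e$ for which the network has mixing rate $\gamma_0$, and every solution starting in $B^N$.
\end{definition}

By Theorem~\ref{thm:box}, this property implies $E(t)=O(e^{-\lambda t})$ for every initial state in $\R^{5N}$.

\subsection{The blended system and its occupation fraction}

As the coupling grows, the neurons come to share $x$, $y$ and $\phi$, while their memristors may remain distinct. The variable $z$ does not act on the others, so we omit it from the limit system.

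\begin{definition}[Blended solution]
A \emph{blended solution} is a tuple $(x,y,\phi,\mu,u^-,u^+)$ with the following properties. The scalar functions $x,y,\phi$ satisfy
\begin{equation}\label{eq:blend}
\left\{
\begin{aligned}
\dot x&=y-ax^3+bx^2+k\Big(h+f\!\int u^2\,d\mu_t(u)\Big)x+\rho\phi x+I,\\
\dot y&=c-dx^2-y,\\
\dot\phi&=x-q\phi .
\end{aligned}
\right.
\end{equation}
The functions $u^-\le u^+$ solve the driven equation
\begin{equation}\label{eq:driven}
\dot u=-u+2mS(u)+x(t).
\end{equation}
Finally, $\mu_t$ is a probability measure on $[u^-(t),u^+(t)]$ that is transported by the flow of Eq.~\eqref{eq:driven}.

The solution is \emph{of type $\pi$} if there are solutions $u_1,\dots,u_N$ of Eq.~\eqref{eq:driven} with $\mu_t=\sum_i\pi_i\delta_{u_i(t)}$, $u^-=\min_iu_i$ and $u^+=\max_iu_i$.
\end{definition}

Solutions of type $\pi$ come from a locally Lipschitz ordinary differential equation in $\R^{N+3}$. Let $\cA$ be the set of blended solutions that are defined and bounded on $\R$, and let $\cA_\pi$ be the subset of type $\pi$. Both sets are invariant under time shifts. Both are nonempty, since they contain the orbits in the $\omega$-limit sets of the isolated neuron.

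The proof of Theorem~\ref{thm:box} applies to $(x,y,\phi,u^\pm)$, because $\int u^2\,d\mu_t\le\max\{(u^-)^2,(u^+)^2\}$. Letting the initial time tend to $-\infty$ shows that all elements of $\cA$ satisfy the bounds defining $B_{R_0}$.

\begin{definition}[Occupation fraction]
For a blended solution, let
\[
O_T=\big|\{t\in[0,T]:\ u^-(t)\le1\ \text{and}\ u^+(t)\ge-1\}\big|
\]
be the time during which $[u^-,u^+]$ meets the window. Put $\Theta(T)=\sup_{\cA}O_T$ and
\[
\theta=\lim_{T\to\infty}\frac{\Theta(T)}T=\inf_{T>0}\frac{\Theta(T)}T\in[0,1].
\]
The number $\theta_\pi\le\theta$ is defined in the same way from $\cA_\pi$.
\end{definition}

The limit exists and equals the infimum because $\Theta$ is subadditive and $\Theta(T)\le T$. The number $\theta$ depends only on the neuron parameters. The condition defining $O_T$ is closed, so Fatou's lemma shows that $O_T$ is upper semicontinuous under uniform convergence of $u^\pm$.

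\begin{lemma}[Infinite-coupling limit]\label{lem:limit}
Consider networks of arbitrary sizes $N_n$ with mixing rates $\gamma_n\to\infty$, and a solution in $B^{N_n}$ for each of them. Assume one of the following:
\begin{enumerate}
\item[(i)] the solutions are defined on $[-t_n,\infty)$, where $t_n\to\infty$;
\item[(ii)] the solutions are defined on $[0,\infty)$, and $\|x(0)\|=\|y(0)\|=\|\phi(0)\|=0$.
\end{enumerate}
Then, along a subsequence,
\[
\Big(x_1,\ y_1,\ \phi_1,\ \sum_i\pi_i\delta_{u_i},\ \min_iu_i,\ \max_iu_i\Big)
\]
converges to a bounded blended solution, on $\R$ in case (i) and on $[0,\infty)$ in case (ii). The scalar components converge locally uniformly, and the measures converge weakly. If the graph is fixed, the limit is of type $\pi$.

Moreover, a blended solution is determined by its data at $t=0$, and the sets $\cA$ and $\cA_\pi$ are sequentially compact for this convergence.
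\end{lemma}

\begin{proof}
Let $\Phi^x_t$ be the flow of Eq.~\eqref{eq:driven} from time $0$ to time $t$. It is continuous and increasing. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|\Phi^x_t(u)-\Phi^{\tilde x}_t(\tilde u)|\le e^{(1+2m)|t|}\Big(|u-\tilde u|+\Big|\int_0^t|x-\tilde x|\,d\tau\Big|\Big).
\end{equation}

By Eq.~\eqref{eq:xsmall}, $\|x\|\to0$ uniformly on $[1-t_n,\infty)$ in case (i) and on $[0,\infty)$ in case (ii). Variation of constants then gives $\|y\|,\|\phi\|\to0$ locally uniformly.

Since $\pi^{\mathsf T}L=0$, the mean $\bar x=\sum_i\pi_ix_i$ satisfies $\dot{\bar x}=\sum_i\pi_iF(\mathbf X_i)+I$. Thus $\bar x$, $y_1$ and $\phi_1$ are bounded and Lipschitz, uniformly in $n$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to some $(x,y,\phi)$. All $x_i$ then converge to $x$, uniformly in $i$.

Pass to a further subsequence along which the measures and the extreme memristor states at $t=0$ converge to $\mu_0$ and $u^\pm(0)$. For a fixed graph, let each $u_i(0)$ converge. By Eq.~\eqref{eq:gronwall}, $u_i(t)-\Phi^x_t(u_i(0))\to0$, uniformly in $i$ and locally uniformly in $t$. Hence the measures converge to the image of $\mu_0$ under $\Phi_t^x$, and the extreme states converge to $\Phi^x_t(u^\pm(0))$. Passing to the limit in the integrated equations for $\bar x$, $y_1$ and $\phi_1$ gives Eq.~\eqref{eq:blend}.

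The same extraction proves the compactness of $\cA$ and $\cA_\pi$. If two blended solutions have the same initial data, Eq.~\eqref{eq:gronwall} bounds the difference of their second moments on compact time intervals by a multiple of $|\int_0^t|x-\tilde x|\,d\tau|$. Gronwall's inequality applied to Eq.~\eqref{eq:blend} then gives uniqueness.
\end{proof}

The corners of $S$ require one more fact.

\begin{lemma}[Time spent at the corners]\label{lem:corner}
Let $(x,y,u,\phi)$ be a solution for the isolated neuron that is bounded on $\R$. Then either the set $\{t:|u(t)|=1\}$ has measure zero, or the solution is an equilibrium with $|u|=1$.
\end{lemma}

\begin{proof}
Suppose that $u=u_0\in\{-1,1\}$ on a set of positive measure. We repeatedly use the fact that a $C^1$ function that is constant on a set has zero derivative almost everywhere on it. Almost everywhere on our set we obtain $\dot u=0$, hence $x=x_0:=(1-2m)u_0$, and hence $\dot x=0$. The equation for $x$ then shows that $y+\rho x_0\phi$ is constant there. Two further differentiations, with $\ddot y=-\dot y$ and $\ddot\phi=-q\dot\phi$ at these times, give
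\begin{equation}\label{eq:two}
\dot y+\rho x_0\dot\phi=0,\qquad \dot y+q\rho x_0\dot\phi=0 .
\end{equation}

Choose a time $t_0$ at which all these relations hold. Consider the curve through the same state on which $x\equiv x_0$, $u\equiv u_0$, and $y,\phi$ solve their own linear equations. Along this curve,
\[
\frac d{dt}(y+\rho x_0\phi)=\dot y(t_0)e^{-(t-t_0)}+\rho x_0\dot\phi(t_0)e^{-q(t-t_0)} .
\]
For $q=1$ this vanishes by the first relation in Eq.~\eqref{eq:two}. For $q\ne1$, Eq.~\eqref{eq:two} forces both coefficients to vanish. The curve therefore also satisfies the equation for $x$, and by uniqueness it is the given solution. Boundedness on $\R$ forces $y$ and $\phi$ to be constant.
\end{proof}

An equilibrium with $u=\pm1$ has $x=\pm(1-2m)$, $y=c-dx^2$ and $\phi=x/q$. When the other parameters are fixed, it therefore exists for at most two values of $I$.

\subsection{Necessary and sufficient condition and optimal rate}

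\begin{theorem}[Exact criterion for uniform synchronization]\label{thm:main}
Assume $kf<a$ and $I_i=I$ for all $i$, and let $\lambda>0$.
\begin{enumerate}
\item[(a)] Put $\lambda_*=\min\{r,q,1-2m\theta\}$. If $\lambda<\lambda_*$, the class of all rooted graphs synchronizes uniformly at rate $\lambda$. If $\lambda>\lambda_*$, not even the class of complete graphs does. In particular, either class synchronizes uniformly at some positive rate if and only if $2m\theta<1$.
\item[(b)] Fix a rooted graph and put $\lambda_\pi=\min\{r,q,1-2m\theta_\pi\}$. If $\lambda<\lambda_\pi$, this graph synchronizes uniformly at rate $\lambda$. If $\lambda>\lambda_\pi$ and the isolated neuron has no equilibrium with $|u|=1$, it does not.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove both parts together. In part (b), all blended solutions are of type $\pi$, and $\cA,\Theta,\theta$ stand for the corresponding objects.

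\smallskip\noindent
\emph{Sufficiency.} Choose $\theta'>\theta$ with $\alpha:=1-2m\theta'>\lambda$, and then choose $T$ with $\Theta(T)<\theta'T$. For a network solution, let $\mathcal T$ be the set of times at which $\min_iu_i\le1$ and $\max_iu_i\ge-1$. We claim that there are $\gamma_1$ and $t_1$ such that
\begin{equation}\label{eq:claim}
|\mathcal T\cap[t,t+T]|\le\theta'T\qquad(t\ge t_1)
\end{equation}
for every network under consideration with mixing rate $\gamma_1$ and every solution starting in $B^N$.

If not, there are counterexamples with mixing rates $\gamma_n\to\infty$ at times $t_n\to\infty$. Shift $t_n$ to $0$ and apply Lemma~\ref{lem:limit}(i). By upper semicontinuity, the limit is an element of $\cA$ with $O_T\ge\theta'T>\Theta(T)$, which is impossible.

Outside $\mathcal T$, all memristors are saturated on the same side, so every $\sigma_j$ vanishes. Equation~\eqref{eq:claim} therefore yields
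\[
\int_\tau^t\sigma_j\,dt'\le t_1+T+\theta'(t-\tau)\qquad(0\le\tau\le t).
\]
This is Eq.~\eqref{eq:avg} with $K=e^{2m(t_1+T)}$. Theorem~\ref{thm:explicit} gives uniform synchronization with $\gamma_0=\max\{\gamma_1,\lambda+8\Gamma(\lambda)\}$.

\smallskip\noindent
\emph{Necessity.} Assume that the complete graphs in (a), or the fixed graph in (b), synchronize uniformly at rate $\lambda$ with constant $C$.

\smallskip\noindent
\emph{Step 1: contraction passes to the limit.} Take a blended solution on $[0,\infty)$ whose initial data satisfy the bounds defining $B$. Start all neurons at its values $x(0),y(0),\phi(0)$, with $z_i(0)=sx_r$.

In (a), use complete graphs with $g_e=1$ and $N\to\infty$. Choose the $u_i(0)$ with minimum $u^-(0)$ and maximum $u^+(0)$, and with empirical measures converging to $\mu_0$. In (b), use the given $u_i(0)$ and let $g_e\to\infty$.

In both cases $E(0)\le u^+(0)-u^-(0)$ and $\max_iu_i-\min_iu_i\le2E$. Lemma~\ref{lem:limit}(ii) and uniqueness give
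\begin{equation}\label{eq:width}
u^+(t)-u^-(t)\le2Ce^{-\lambda t}\big(u^+(0)-u^-(0)\big).
\end{equation}
Now apply this estimate to an element of $\cA$, starting from an initial time that tends to $-\infty$. It follows that $u^-\equiv u^+=:u$. Thus every element of $\cA$ is an orbit of the isolated neuron, and Lemma~\ref{lem:corner} applies to it.

\smallskip\noindent
\emph{Step 2: the bound $\lambda\le1-2m\theta$.} Fix $T>0$ and an element of $\cA$. Suppose first that $\{|u|=1\}$ has measure zero. We perturb the element at $t=0$ as follows. In (a), keep $(x,y,\phi,\mu)$ and $u^-=u$, and let $u^+$ start at $u(0)+\varepsilon$. In (b), start $u_2$ at $u(0)+\varepsilon$ and leave all other initial data unchanged.

For small $\varepsilon>0$, the new data satisfy the bounds of $B=B_{2R_0}$. By continuous dependence, $u^\pm\to u$ uniformly on $[0,T]$ as $\varepsilon\to0$. If $\sigma^\varepsilon$ is the secant slope of $S$ between $u^-$ and $u^+$, then
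\[
u^+(T)-u^-(T)=\varepsilon\exp\int_0^T(2m\sigma^\varepsilon-1)\,dt .
\]
Almost everywhere, $\sigma^\varepsilon$ converges to the indicator function of $\{|u|\le1\}$. Dominated convergence and Eq.~\eqref{eq:width} yield
\begin{equation}\label{eq:occ}
e^{2mO_T-T}\le2Ce^{-\lambda T},
\end{equation}
where $O_T$ belongs to the unperturbed element.

The remaining possibility is an equilibrium with $u\equiv\pm1$, which is excluded in (b). In (a), keep $(x,y,\phi,\mu)$, let one endpoint be $u$, and start the other endpoint at distance $\varepsilon$ inside the window. For small $\varepsilon$ it stays in the window on $[0,T]$. Then $\sigma^\varepsilon=1$ and $O_T=T$, so Eq.~\eqref{eq:occ} holds again.

Taking the supremum over $\cA$ and letting $T\to\infty$ gives $\lambda\le1-2m\theta$.

\smallskip\noindent
\emph{Step 3: the bounds $\lambda\le r$ and $\lambda\le q$.} Fix one graph of the class. If the initial states differ only in $z$, then $E(t)=e^{-rt}E(0)$, so $\lambda\le r$. If they differ only in $\phi$, Eq.~\eqref{eq:xsmall} gives $\|x\|\le D/\gamma$. Hence
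\[
e^{-qt}E(0)-\frac D{q\gamma}\le\|\phi(t)\|\le Ce^{-\lambda t}E(0).
\]
Letting first $g_e\to\infty$ and then $t\to\infty$ gives $\lambda\le q$.
\end{proof}

For $m\ge1/2$, the theorem says that the memristors need not be saturated on the same side at all times. It is necessary and sufficient that, in the blended system, this happens for a long-time fraction that is uniformly larger than $1-1/(2m)$. At $m=1/2$, any uniformly positive fraction is enough.

\section{The critical and bistable regimes and discussion}
\label{sec:discussion}

We first show that both outcomes occur for every $m\ge1/2$. Write $d^\pm=\max\{\pm d,0\}$, and take $J$ from Eq.~\eqref{eq:J}.

\begin{corollary}[Dependence on the input current]\label{cor:current}
Assume $kf<a$ and $m\ge1/2$. Put $x_m=2m-1$ and
\[
H=ax_m^3+|b|x_m^2+x_m\big(|kh|+|kf|J^2+|\rho|J\big).
\]
If $c+I>H+d^+J^2$ or $c+I<-H-d^-J^2$, then $\theta=0$, and the class of all rooted graphs synchronizes uniformly at every rate below $\min\{r,q\}$. This holds for all sufficiently large $|I|$. If $m=1/2$ and $d\ge0$, it holds for every $I<-c$. For $I=-c$, no network synchronizes from all initial states.
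\end{corollary}

\begin{proof}
On $\cA$ we have $y(t)=c-d\int_{-\infty}^te^{-(t-\tau)}x^2\,d\tau$, so $c-d^+J^2\le y\le c+d^-J^2$. Under either inequality there is thus a $\delta>0$ such that, on all of $\cA$, $\dot x$ has one fixed sign and $|\dot x|\ge\delta$ whenever $|x|\le x_m+\delta$. The potential therefore crosses this band at most once, within a time $2(x_m+\delta)/\delta$. The rest of $\R$ consists of at most two intervals, and on each of them either $x>x_m+\delta$ or $x<-x_m-\delta$.

For $u\le1$ we have $-u+2mS(u)\ge-x_m$. On an interval where $x>x_m+\delta$, it follows that $\dot u^-\ge\delta$ whenever $u^-\le1$. So $u^-\le1$ there for a total time of at most $(J+1)/\delta$. The symmetric argument applies to $u^+$ where $x<-x_m-\delta$. Hence $\Theta$ is bounded and $\theta=0$.

By Eq.~\eqref{eq:R0}, $J=O(|I|^{1/3})$ as $|I|\to\infty$, so one of the two inequalities holds for large $|I|$. If $m=1/2$ and $d\ge0$, then $H=d^-=0$. The last statement follows from Eq.~\eqref{eq:async}.
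\end{proof}

Together with Corollary~\ref{cor:half}(a), this shows that, when $kf<a$, strong coupling gives global synchronization for every input current if and only if $m<1/2$. At the critical value, the criterion of Theorem~\ref{thm:main} becomes finite dimensional, although it covers networks of all sizes.

\begin{corollary}[The critical value $m=1/2$]\label{cor:critical}
Assume $kf<a$ and $m=1/2$. For a constant $\beta\ge0$, consider
\begin{equation}\label{eq:four}
\left\{
\begin{aligned}
\dot x&=y-ax^3+bx^2+k\big(h+f(v^2+\beta)\big)x+\rho\phi x+I,\\
\dot y&=c-dx^2-y,\qquad \dot v=x,\qquad\dot\phi=x-q\phi .
\end{aligned}
\right.
\end{equation}
The class of all rooted graphs synchronizes uniformly at some positive rate if and only if there is no $\beta\ge0$ for which Eq.~\eqref{eq:four} has a solution, bounded on $\R$, with
\begin{equation}\label{eq:confined}
\sup|v|\le1,\qquad\beta\le(1-\sup v)(1+\inf v).
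\end{equation}
The same statement holds for the pair, with Eq.~\eqref{eq:confined} replaced by $\sup|v|+\sqrt\beta\le1$.
\end{corollary}

\begin{proof}
We show that $\theta=1$ exactly when such a solution exists. Suppose $\theta=1$. Then $\Theta(T)=T$ for all $T$. By compactness and upper semicontinuity, some element of $\cA$ satisfies $u^-\le1$ and $u^+\ge-1$ throughout $[0,T]$. Shifting by $T/2$ and letting $T\to\infty$, we obtain an element for which these inequalities hold on $\R$. For this element,
\[
\frac d{dt}(u^+-u^-)=-\big[u^+-S(u^+)\big]-\big[S(u^-)-u^-\big],
\]
and both brackets are nonnegative. The width $u^+-u^-$ therefore converges as $t\to\infty$. A limit of forward time shifts has constant width. Both brackets vanish for this limit, so $[u^-,u^+]\subset[-1,1]$ at all times.

Inside the window, Eq.~\eqref{eq:driven} reads $\dot u=x$. Hence the mean $v$ of $\mu_t$ satisfies $\dot v=x$, and the variance $\beta$ is constant. This gives Eq.~\eqref{eq:four}. The centered measure does not depend on time and is supported in $[-A_-,A_+]$, where $A_-=1+\inf v$ and $A_+=1-\sup v$. Integrating $(A_+-\zeta)(\zeta+A_-)\ge0$ against it gives $\beta\le A_+A_-$, which is the Bhatia--Davis bound~\cite{bhatia}.

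Conversely, if Eq.~\eqref{eq:confined} holds, there is a centered measure with at most two atoms in $[-A_-,A_+]$ and with variance $\beta$. Translating it by $v(t)$ gives an element of $\cA$ that stays in the window. Thus $\theta=1$. The first claim now follows from Theorem~\ref{thm:main}(a).

For the pair, the same argument applies with $u^\pm=v\pm\sqrt\beta$, and we use Theorem~\ref{thm:main}(b). An equilibrium with $|u|=1$ exists only for $I=-c$. In that case synchronization fails by Eq.~\eqref{eq:async}, and Eq.~\eqref{eq:four} has the solution $x=v=\phi=0$, $y=c$ with $\beta=0$. So the equivalence holds for this current as well.
\end{proof}

\begin{remark}[The standard parameter set]
At the values in Eq.~\eqref{eq:standard}, Theorems~\ref{thm:box} and~\ref{thm:practical} apply for every $m$. If $m$ is set to $0.25$, Theorem~\ref{thm:main} gives uniform synchronization, and the supremum of the rates is $q=0.005$. For $m=0.5$, Corollary~\ref{cor:half}(b) covers the solutions in which one memristor regularly leaves the window by a fixed margin, and Corollary~\ref{cor:critical} identifies the only possible obstruction to uniform synchronization.

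We have not determined whether that obstruction is present at these values, and we have not evaluated $\theta$ for $m=1$. Our sufficient coupling strengths are also far larger than the value $g_e=0.62$ used in the simulations of~\cite{by}, about which we make no synchronization claim.
\end{remark}

\section{Summary and conclusions}
\label{sec:summary}

We studied global synchronization in the full nonlinear 5D memristive HR model on rooted directed networks. Under the condition $kf<a$, the results fall into three groups.

\smallskip\noindent
\textit{(i) Boundedness and explicit estimates.} All solutions enter a box that is independent of the graph and of the coupling strength. Dissipativity on average suffices for exponential synchronization above an explicit coupling threshold, and unequal input currents then leave an error of order $\|\mathbf I\|/\gamma$. Without any switching hypothesis, all errors except that of the memristor are ultimately of order $1/\gamma$.

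\smallskip\noindent
\textit{(ii) An exact criterion and rate.} For identical neurons, strong coupling synchronizes all rooted graphs uniformly if and only if $2m\theta<1$. The supremum of the uniform rates is then $\min\{r,q,1-2m\theta\}$. For a fixed graph the same holds with $\theta_\pi$, apart from at most two input currents.

\smallskip\noindent
\textit{(iii) The role of $m=1/2$.} Below this value, the criterion holds for all currents. At and above it, the outcome depends on the current. At the critical value, uniform synchronization fails exactly when the 4D system in Eq.~\eqref{eq:four} has an orbit confined as in Eq.~\eqref{eq:confined}.

\smallskip
Three questions remain open. The first is whether such an orbit exists at the standard parameter values, which appears suited to validated numerics. The second is to quantify the coupling threshold of Theorem~\ref{thm:main} for $m\ge1/2$, where our proof uses compactness. The third is whether nonuniform synchronization from all initial states can occur when $2m\theta\ge1$.

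\end{document}
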